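# Beyond Singular Cascades: How Small Can an Importance Sketch Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SKIS sketch of Nguyen, Nguyen, Phan and Dinh accounts for one-node reverse cascades exactly and samples the others independently. For relative error $\epsilon$ on each fixed seed set it keeps order $\Gamma/\epsilon^2$ samples, where $\Gamma/n$ is the probability that a cascade is non-singular.

We ask how much smaller a sketch can be if its estimator remains a nonnegatively weighted coverage function plus a linear term. We measure root-mean-square relative error, capped at 1, and take $\epsilon$ small and $n$ large. If cascades have at most $r$ nodes, for a fixed $r\ge2$, the optimal worst-case size is $\Theta(n/\epsilon^{2-2/r})$, with Linear Threshold networks as the hard case. For Independent Cascade networks whose incoming weights sum to at most $\lambda\le1/2$ at every node, it is
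$$n\epsilon^{-2}\exp\Big(-\Theta\big(\sqrt{\log(1/\lambda)\log(1/\epsilon)}\big)\Big).$$
On every network, $n\epsilon^{-2}/\log^{2-o(1)}(1/\epsilon)$ weighted cascades suffice, although we do not prove this last bound tight. The savings concern the stored sketch and not the time spent sampling.

## I. Introduction

Applications such as viral marketing evaluate the influence of many seed sets in the same network. A standard approach stores a collection of reverse cascades and counts those that a seed set meets. The memory of such an oracle is the total size of the stored cascades.

Nguyen et al. [1] observed that many reverse cascades are *singular*: they contain only their source. Their sketch SKIS replaces these by a linear term, which cuts the number of samples from order $n/\epsilon^2$ to order $\Gamma/\epsilon^2$. They remark that moving to larger cascades would reduce the variance further, at a higher computational cost. This raises the question of how much the small cascades of a network can save.

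We show that they can change the dependence on $\epsilon$. We repeatedly halve a SKIS sketch while keeping the count of every small group of nodes nearly unchanged. Small seed sets are then accurate by inclusion–exclusion, and large seed sets are accurate because they meet many samples. Our contributions are as follows.

- We give an unbiased sketch with sub-Gaussian error on each seed set (Theorem 1). For every $r\ge2$ it keeps $O(\Gamma/\epsilon^{2-2/r}+\Gamma_r/\epsilon^2)$ cascades in expectation, where $\Gamma_r/n$ is the probability that a cascade has more than $r$ nodes. With other parameters it keeps $o(n/\epsilon^2)$ cascades as $\epsilon\to0$, uniformly over all networks.
- We prove lower bounds for sketches with arbitrary hyperedges, nonnegative weights and any linear term (Theorem 2). For small $\epsilon$ and large $n$, they match up to a constant factor for cascades of bounded size. They match up to a constant in the exponent when in-weights sum to at most $\lambda\le1/2$. They apply to mean-square guarantees and to $(\epsilon,\delta)$-guarantees with $\delta\le\epsilon^2$.
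- For coverage functions of any fixed rank $r\ge3$, we show that $2-2/r$ is the optimal exponent among all data structures that answer each query with probability $2/3$ (Theorem 3).

**Related work.** Reverse influence sampling is due to Borgs et al. [3]. Its guarantees, like those of SKIS [1], combined reachability sketches [4] and simulation-based oracles [5], scale as $\epsilon^{-2}$. Recent nearly linear algorithms for influence maximization [6], [7] do not need relative error on every seed set, and our lower bounds do not restrict them.

A coverage function can be preserved on all queries simultaneously by $\tilde O(n/\epsilon^2)$ weighted sets [8]. For that guarantee the factor $\epsilon^{-2}$ is necessary [9], [10]. The closest results to ours concern the per-query guarantee in graphs, the analogue of $r=2$. Andoni et al. [11] showed that cut sketches take $\tilde\Theta(n/\epsilon)$ bits. Degree-preserving sampling [12] and discrepancy walks [13] give subgraphs with the same dependence on $\epsilon$. We know of no earlier bound below $\epsilon^{-2}$ sets per node for general coverage functions of rank three or more.

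Our halving scheme is an instance of kernel thinning [14], run with the Gram–Schmidt walk [15], [16]. Appending an identity block to the features is an idea of [16]. Truncating inclusion–exclusion with Chebyshev polynomials is due to Linial and Nisan [17]. Fourier coefficients were read from set queries in the cut lower bounds of [18].

**Organization.** Section II defines the model. Section III presents the algorithm, and Section IV analyzes the resulting oracle. Section V gives the lower bounds, Section VI treats other coverage functions, and Section VII concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Diffusion Models

Let $\mathcal G=(V,E,w)$ have $n$ nodes. We use the live-edge form of two models [2].

- Under *Independent Cascade* (IC), each edge $(u,v)$ is live independently with probability $w(u,v)$.
- Under *Linear Threshold* (LT), each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$.

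The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. In particular, $\mathbb I(S)\ge|S|$.

A *reverse cascade* $R$ is the set of nodes that reach a uniformly random source. We use the following notation.

| Notation | Description |
|---|---|
| $\mu(A)$ | $n\Pr[R=A]$ |
| $\gamma_v$ | Probability that the cascade with source $v$ is non-singular |
| $\Gamma_r$ | $n\Pr[\lvert R\rvert>r]$ |
| $\Gamma$ | $\Gamma_1=\sum_v\gamma_v$, assumed positive |

**Lemma 1** ([3], [1]). *For every $S\subseteq V$,*
$$\mathbb I(S)=\sum_{A:\,A\cap S\ne\emptyset}\mu(A)=\Gamma\cdot\Pr\big[R\cap S\ne\emptyset\ \big|\ |R|>1\big]+\sum_{v\in S}(1-\gamma_v).$$

### B. Hypergraph Sketches

**Definition 1** (Hypergraph sketch). A hypergraph sketch is a random list of sets $R_j\subseteq V$ with weights $\omega_j>0$, together with real numbers $a_v$. Its estimate is
$$\hat{\mathbb I}(S)=\sum_{j:\,R_j\cap S\ne\emptyset}\omega_j+\sum_{v\in S}a_v .$$
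Its *length* is the number of sets, and its *size* is $\sum_j|R_j|$.

The sets, weights and linear term may have any joint distribution, and the sets need not be cascades. SKIS is the special case of $T$ independent cascades conditioned on $|R|>1$, with $\omega_j=\Gamma/T$ and $a_v=1-\gamma_v$.

**Definition 2** (Accuracy). Let $\xi(S)=\min\{1,|\hat{\mathbb I}(S)-\mathbb I(S)|/\mathbb I(S)\}$, with $\xi(\emptyset)=0$. A sketch is *$\epsilon$-accurate* if $\mathbb E[\xi(S)^2]\le\epsilon^2$ for every $S$.

An unbiased sketch with variance at most $\epsilon^2\mathbb I(S)^2$ is $\epsilon$-accurate. A sketch that gives each $S$ relative error at most $\epsilon$ with probability $1-\delta$ is $\sqrt{\epsilon^2+\delta}$-accurate.

## III. Balanced Sketching

The algorithm uses one external result.

**Lemma 2** (Gram–Schmidt walk [15], with the constant of [16]). *Given vectors $b_1,\dots,b_T$ of Euclidean norm at most 1, a polynomial-time randomized algorithm returns signs $\chi_j\in\{\pm1\}$ such that, for every vector $\theta$,*
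$$\mathbb E\exp\Big\langle\theta,\sum_j\chi_jb_j\Big\rangle\le\exp(\|\theta\|^2/2).$$

We multiply all signs by one further fair sign. This preserves the bound and makes each $\chi_j$ uniform.

**Parameters.** The algorithm takes a precision $K\ge1$, a target saving $g>0$, and integers $2\le q\le r$. Put $\Phi=\sum_{i=1}^q\binom ri$. Below, $e_j$ and $e_J$ are orthonormal vectors indexed by samples and by node sets.

**Algorithm 1: Balanced Influence Sampling**

1. Build a SKIS sketch with $T=\lceil\Gamma K\rceil$ samples. Let $\hat{\mathbb I}_0$ be its estimate and $\omega_0=\Gamma/T$ its sample weight. Set $\ell(v)=\max\{1,\hat{\mathbb I}_0(\{v\})\}$.
2. Sort each $R_j$ by increasing $\ell$. Its *head* $H_j$ consists of its first $r$ nodes, and $\ell_j$ is the $\ell$-value of the next node. If $|R_j|\le r$, put $H_j=R_j$ and $\ell_j=\infty$.
3. Mark all samples active and set $\omega=\omega_0$. While $\omega<g/K$, perform the following round.
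   - Freeze every active sample with $\ell_j\le K\omega$. It keeps its weight and is no longer active.
   - Apply Lemma 2 to the active samples, with
   $$b_j=\frac1{\sqrt2}\Big(e_j+\Phi^{-1/2}\sum_{J\subseteq H_j,\ 1\le|J|\le q}e_J\Big).$$
   - Delete those with sign $-1$, double the weights of those with sign $+1$, and double $\omega$.
4. Return the frozen and active samples, with $a_v=1-\gamma_v$.

Each $b_j$ has norm at most 1. The running time is polynomial in the input length, $K$ and $\Phi$ for the parameters used below. The estimate is monotone and submodular, so the greedy algorithm of [1] applies to it with weighted coverage.

**Lemma 3.** *The sketch is unbiased. Its expected length is at most*
$$K\big(\Gamma/g+\min\{\Gamma_r,n/r\}\big),$$
*and its expected size is at most $nK\big(\mathbb E|R|/g+\mathbb E[|R|\mathbf 1_{|R|>r}]\big)$.*

## IV. Influence Oracle via Balanced Sketch

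**Variance reduction.** The achievable saving $g$ depends on how well a polynomial in $|H_j\cap S|$ detects whether this intersection is empty.

**Definition 3.** The triple $(r,q,g)$ is *admissible for $K$* if some polynomial $p(y)=\sum_{i=1}^qc_i\binom yi$ satisfies
$$g\cdot\max_{y\in\{1,\dots,r\}}(p(y)-1)^2\le1\qquad\text{and}\qquad\Phi\, g^q\max_ic_i^2\le K. \tag{1}$$

**Lemma 4.** *If the parameters are admissible, then for every $S$ and $0<t\le1$,*
$$\Pr\big[|\hat{\mathbb I}(S)-\mathbb I(S)|>t\,\mathbb I(S)\big]\le4\exp(-Kt^2/216). \tag{2}$$

Thus $K=216\epsilon^{-2}\ln(4/\delta)$ gives $(\epsilon,\delta)$-estimates. Integrating (2) shows that $K=864\epsilon^{-2}$ gives an $\epsilon$-accurate sketch.

Exact and approximate inclusion–exclusion supply two families of parameters.

**Lemma 5.** *The following triples are admissible for $K$:*

1. *$(r,\ r,\ K^{1/r}/2)$, for every $r\ge2$;*
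2. *$(r,q,r)$ with $q=\lceil\sqrt r\log_2r\rceil$, whenever $r\ge16$ and $(4r)^{2q}\le K$.*

**Sufficient size of the sketch.** Combining these lemmas gives our upper bounds.

**Theorem 1.** *Consider an IC or LT network and $K\ge16$. In each case below there is an unbiased sketch of non-singular reverse cascades that satisfies (2).*

*(a) For any $r\ge2$, the expected length is at most $2\Gamma K^{1-1/r}+\Gamma_rK$. If all cascades have at most $r$ nodes, the expected size is at most $2r\Gamma K^{1-1/r}$.*

*(b) If $\sum_uw(u,v)\le\lambda\le1/2$ for all $v$, and $K\ge1/\lambda$, the expected size is*
$$O\Big(nK\exp\big(-\tfrac18\sqrt{\ln(1/\lambda)\ln K}\big)\Big).$$

*(c) On every network, the expected length is $O\big(nK(\log\log K)^4/\log^2K\big)$.*

For comparison, the guarantee of SKIS uses order $\Gamma K$ samples. In case (b), $\Gamma$ can be as large as $\lambda n$.

## V. Lower Bounds for Hypergraph Sketches

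Both lower bounds come from one principle. If cascades spread evenly over many $r$-tuples of nodes, an accurate sketch must list a constant fraction of those tuples. It cannot list them cheaply inside very large sets, because almost every random query meets such a set.

**Transversals.** Let $X_1,\dots,X_r$ be disjoint sets of $s$ nodes each, where $r\ge2$, and let $X$ be their union. A *transversal* contains one node from each $X_i$. There are $Q=s^r$ transversals.

**Lemma 6.** *Let $M=\mathbb I(X)$. Suppose that, for some $U>0$, every transversal $J$ satisfies*
$$\sum_{A\supseteq J}\mu(A)\,2^{-|A\cap X|}=U/Q. \tag{3}$$
*If $\epsilon\le U/(40M\sqrt Q)$, then in any $\epsilon$-accurate hypergraph sketch the expected number of sets meeting $X$ is at least*
$$\Big(\frac89\Big)^r\frac{UQ}{128M}.$$

**Necessary size of the sketch.** We apply the lemma to layered LT networks and to IC forests.

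**Theorem 2.** *(a) Let $r\ge2$, $\epsilon\le1/(40r2^r)$ and $n\ge r\epsilon^{-2/r}$. There is an $n$-node LT network, with all cascades of at most $r$ nodes, on which every $\epsilon$-accurate hypergraph sketch has expected size $\Omega_r(n/\epsilon^{2-2/r})$.*

*(b) Let $0<\lambda\le1$, $\epsilon\le(\lambda/2)^{128}$, $D=\sqrt{\ln(2/\lambda)\ln(1/\epsilon)}$ and $n\ge e^{4D}$. There is an $n$-node IC forest with $w(u,v)=\lambda/d_{in}(v)$ on which every $\epsilon$-accurate hypergraph sketch has expected size at least $n\epsilon^{-2}e^{-O(D)}$.*

*If the sets of the sketch are reverse cascades of the network, both bounds also hold for its expected length.*

Parts (a) and (b) match the corresponding parts of Theorem 1 and give the two tight bounds in the abstract.

The case $\lambda=1$ is the Weighted Cascade model used in the experiments of [1]. In that model, no form of conditioning, reweighting, correlated sampling or linear correction achieves worst-case size $O(n/\epsilon^{2-c})$ for a constant $c>0$.

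## VI. Extensions to Other Coverage Functions

Theorem 1 uses the inequality $\mathbb I(S)\ge|S|$. For sets of bounded size, a different freezing rule removes this need. A *rank-$r$ coverage function* on $n$ nodes is $f(S)=\sum_{A\cap S\ne\emptyset}\mu(A)$, where $\mu$ takes nonnegative integer values and is supported on nonempty sets of at most $r$ nodes.

**Theorem 3.** *Let $r\ge3$.*

*(a) For every rank-$r$ coverage function $f$ and $K\ge1$, there is a random reweighting $\hat f$ with at most $2rnK^{1-1/r}$ sets in expectation such that, for every $S$ and $0<t\le1$,*
$$\Pr\big[|\hat f(S)-f(S)|>tf(S)\big]\le2\exp(-Kt^2/24).$$

*(b) Let $\epsilon\le2^{-r-3}$ and $n\ge r\epsilon^{-2/r}$. Any data structure that estimates each value of a rank-$r$ coverage function within a factor $1\pm\epsilon$, with probability at least $2/3$, needs $\Omega_r(n/\epsilon^{2-2/r})$ bits in the worst case. This holds even when $\mu$ takes values in $\{0,1\}$.*

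For such unweighted inputs, each set in (a) and its weight take $O(r\log n)$ bits. The two parts therefore agree up to a factor $O_r(\log n)$.

## VII. Conclusion

Singular cascades cost nothing to sketch, and this is the first case of a general rule: cascades of at most $r$ nodes cost order $\epsilon^{-(2-2/r)}$ per node in the worst case.

Two questions remain. First, for unrestricted IC networks, the optimal number of cascades lies between $n\epsilon^{-2}2^{-O(\sqrt{\log(1/\epsilon)})}$ and $n\epsilon^{-2}/\log^{2-o(1)}(1/\epsilon)$, and we have not closed this gap. Second, Algorithm 1 draws a full SKIS sketch before thinning it, and it would be useful to generate the balanced samples directly. Our results are asymptotic, and we make no empirical claims.

## Appendix

### A. Proof of Lemma 3

The initial estimate is unbiased by Lemma 1. Each round deletes or doubles an active sample with conditional probability $1/2$ each, so the expectation is preserved.

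Condition on the initial samples. The weight that $R_j$ has at the end, if it survives, is now determined. It is at least $\min\{g,\ell_j\}/K$. Since its expected final weight is $\omega_0$,
$$\Pr[R_j\text{ survives}]\le K\omega_0(1/g+1/\ell_j). \tag{4}$$

We have $\sum_j\omega_0=\Gamma$ and $1/\ell_j\le\mathbf 1_{|R_j|>r}$. Summing (4) and averaging over the initial samples bounds the expected length by $K(\Gamma/g+\Gamma_r)$. Multiplying (4) by $|R_j|$ before summing gives the size bound.

If $|R_j|>r$, then at least $r+1$ nodes of $R_j$ have $\ell(v)\le\ell_j$. Therefore
$$\sum_j\frac{\omega_0}{\ell_j}\le\frac1r\sum_j\sum_{v\in R_j}\frac{\omega_0}{\ell(v)}\le\frac1r\sum_v\frac{\hat{\mathbb I}_0(\{v\})}{\ell(v)}\le\frac nr .$$
This gives the other length bound. ∎

### B. Proof of Lemma 4

Fix $S\ne\emptyset$ and put $x=\mathbb I(S)\ge|S|\ge1$.

**The initial error.** The difference $\hat{\mathbb I}_0(S)-x$ is a sum of independent centered variables bounded by $\omega_0\le x/K$. Its variance is at most $\omega_0x\le x^2/K$. Bernstein's inequality gives
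$$\Pr\big[|\hat{\mathbb I}_0(S)-x|>tx/2\big]\le2e^{-Kt^2/10}. \tag{5}$$

Condition on initial samples for which this event does not occur. By monotonicity of $\hat{\mathbb I}_0$, every $v\in S$ has $\ell(v)\le2x$. For the analysis, stop the process if the estimate for $S$ ever exceeds $2x$.

**One round.** Consider a round with weight $\omega$ before the process stops, and let $z_j=\mathbf 1_{R_j\cap S\ne\emptyset}$. All terms of the estimate are nonnegative, so at most $2x/\omega$ active samples have $z_j=1$. The estimate changes by
$$Y=\omega\sum_{j\text{ active}}\chi_jz_j.$$
Suppose a vector $\theta$ satisfies $\langle\theta,b_j\rangle=\omega z_j$ for all active $j$. Then Lemma 2 gives $\mathbb E[e^{uY}\mid\text{past}]\le e^{u^2\|\theta\|^2/2}$ for all real $u$. We choose $\theta$ in two ways.

**Rounds with $\omega\le2x/K$.** Take $\theta=\sqrt2\,\omega\sum_{j\text{ active}}z_je_j$. Then
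$$\|\theta\|^2\le4\omega x. \tag{6}$$
Since $\omega$ doubles in each round, these bounds sum to at most $16x^2/K$.

**Rounds with $2x/K<\omega<g/K$.** Such rounds exist only if $x<g$. Every active sample has $\ell_j>K\omega>2x$, so $R_j\cap S\subseteq H_j$.

Let $p$ be as in (1), and put $c=\max_i|c_i|$. Define
$$\rho_j=z_j-p(|H_j\cap S|)=z_j-\sum_{J\subseteq H_j\cap S,\ 1\le|J|\le q}c_{|J|}.$$
If $z_j=0$ then $\rho_j=0$, and otherwise $\rho_j^2\le1/g$. The vector
$$\theta=\sqrt2\,\omega\Big(\sum_{j\text{ active}}\rho_je_j+\Phi^{1/2}\sum_{J\subseteq S,\ 1\le|J|\le q}c_{|J|}e_J\Big) \tag{7}$$
satisfies $\langle\theta,b_j\rangle=\omega z_j$. Its second sum has at most $|S|^q\le x^q$ terms, so
$$\|\theta\|^2\le\frac{4\omega x}g+2\Phi c^2\omega^2x^q .$$

Over these rounds, $\sum\omega\le2g/K$ and $\sum\omega^2\le\frac43g^2/K^2$. Using $x^{q-2}\le g^{q-2}$ and (1), the bounds sum to at most
$$\frac{8x}K+\frac83\cdot\frac{\Phi c^2g^q}{K}\cdot\frac{x^2}K\le\frac{11x^2}K .$$

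**All rounds.** The bounds on $\|\theta\|^2$ total at most $27x^2/K$. Apply the maximal inequality to the exponential supermartingale of the stopped process. The probability that the estimate ever moves more than $tx/2$ from $\hat{\mathbb I}_0(S)$ is at most
$$2\exp\Big(-\frac{(tx/2)^2}{2\cdot27x^2/K}\Big)=2e^{-Kt^2/216}.$$
Outside this event the estimate stays within $tx$ of $x$, so the process is never stopped. Adding (5) proves (2). ∎

### C. Proof of Lemma 5

For the first family take $c_i=(-1)^{i+1}$. Then $p(y)=1$ for $y=1,\dots,r$, and $\Phi g^r\le(2g)^r=K$.

For the second family, note that $q\le r$ when $r\ge16$. With $T_q$ the Chebyshev polynomial, put
$$p(y)=1-\frac{T_q\big((r-y)/(r-1)\big)}{T_q\big(r/(r-1)\big)} .$$
Then $p(0)=0$, so $p$ has the required form. For $1\le y\le r$ the numerator has absolute value at most 1. The denominator is at least
$$\tfrac12(1+r^{-1/2})^q\ge\tfrac12\,2^{q/\sqrt r}\ge r/2\ge\sqrt r.$$
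This proves the first condition in (1).

The coefficient $c_i$ is the $i$-th forward difference of $p$ at 0. Since $|p|\le2$ on $\{0,\dots,r\}$, we have $|c_i|\le2^{q+1}$. Also $\Phi\le r^q$. Hence
$$\Phi g^q\max_ic_i^2\le r^{2q}4^{q+1}\le(4r)^{2q}\le K.$$
∎

### D. Proof of Theorem 1

**(a)** Apply Lemmas 3 and 4 with the first family in Lemma 5.

**(b)** Explore a reverse cascade one node at a time. In either model, the number $N$ of live edges into the next explored node satisfies $\mathbb E[z^N\mid\text{past}]\le e^{\lambda(z-1)}$ for $z\ge1$. If $|R|>i$, the first $i$ explored nodes have at least $i$ live incoming edges in total. Markov's inequality with $z=1/\lambda$ gives
$$\Pr[|R|>i]\le(\lambda e^{1-\lambda})^i\le\lambda^{i/4},$$
where the last step uses $\lambda\le1/2$. Consequently $\mathbb E|R|=O(1)$ and
$$\mathbb E[|R|\mathbf 1_{|R|>r}]=O(r\lambda^{r/4})=O(\lambda^{r/8}).$$

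With the first family of parameters, Lemma 3 bounds the expected size by $O\big(nK(K^{-1/r}+\lambda^{r/8})\big)$. Put $y=\sqrt{\ln K/\ln(1/\lambda)}\ge1$ and $r=\max\{2,\lceil y\rceil\}$. Then $y\le r\le2y$, which gives the claim.

**(c)** For bounded $K$, the initial SKIS sketch suffices by (5). Otherwise take the largest $r$ allowed in the second family. It satisfies $r=\Theta(\log^2K/(\log\log K)^4)$, and Lemma 3 bounds the expected length by $2nK/r$. ∎

### E. Proof of Lemma 6

For $\sigma\in\{\pm1\}^X$ let $S_\sigma=\{v:\sigma_v=-1\}$, and write $\sigma_J=\prod_{v\in J}\sigma_v$. For any set $A$,
$$\mathbf 1_{A\cap S_\sigma\ne\emptyset}=1-2^{-|A\cap X|}\sum_{J\subseteq A\cap X}\sigma_J . \tag{8}$$
For a transversal $J$, the coefficient of $\sigma_J$ in $\mathbb I(S_\sigma)$ is therefore $-U/Q$. Since $r\ge2$, the linear term of the sketch does not affect this coefficient. In $\hat{\mathbb I}(S_\sigma)$ it is $-u_J$, where
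$$u_J=\sum_{j:\,R_j\supseteq J}\omega_j2^{-|R_j\cap X|}.$$

**A good outcome.** Summing (3) over $J$ shows that $U\le M$, so $\epsilon\le1/40$. By Markov's inequality, with probability at least $1-\frac14-3\epsilon^2\ge\frac12$ the sketch satisfies
$$\mathbb E_\sigma\,\xi(S_\sigma)^2\le4\epsilon^2\qquad\text{and}\qquad\xi(X_1),\ \xi(X_2),\ \xi(X_1\cup X_2)<1 .$$
Fix such an outcome. Let $W$ be the total weight of its sets that meet every $X_i$. These sets meet both $X_1$ and $X_2$, so
$$W\le\hat{\mathbb I}(X_1)+\hat{\mathbb I}(X_2)-\hat{\mathbb I}(X_1\cup X_2)\le4M .$$

**The coefficients are accurate.** For $\tau\in\{\pm1\}^r$, let $\tau\sigma$ be obtained by multiplying the signs in each $X_i$ by $\tau_i$. For a set function $h$, define
$$\Delta h(\sigma)=\mathbb E_\tau\big[\tau_1\cdots\tau_r\,h(S_{\tau\sigma})\big]. \tag{9}$$
This operator keeps the monomials of odd degree in every $X_i$ and removes the others. In particular it preserves the transversal coefficients. It removes the linear term and the contribution of every set that misses some $X_i$.

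If $A$ meets every $X_i$, then at most one $\tau$ makes $A\cap S_{\tau\sigma}$ empty. So $\Delta$ maps (8) to a function bounded by $2^{-r}$. For $h=\hat{\mathbb I}-\mathbb I$ this gives
$$|\Delta h|\le2^{-r}(W+M)\le5M2^{-r}.$$

We claim that $|\Delta h(\sigma)|\le5M\,\mathbb E_\tau\xi(S_{\tau\sigma})$ for every $\sigma$. If $\xi(S_{\tau\sigma})=1$ for some $\tau$, this follows from the bound just proved. Otherwise $|h(S_{\tau\sigma})|\le M\xi(S_{\tau\sigma})$ for all $\tau$, and it follows from (9).

Parseval's identity and Jensen's inequality now give
$$\sum_{J\text{ transversal}}(u_J-U/Q)^2\le\mathbb E_\sigma(\Delta h)^2\le100M^2\epsilon^2\le\frac{U^2}{16Q}.$$
Hence at least $3Q/4$ transversals have $u_J\ge U/(2Q)$.

**Large sets contribute little.** The set $R_j$ contains $P_j=\prod_i|R_j\cap X_i|$ transversals. Every integer $y\ge0$ satisfies $y^2\le\frac982^y$, so
$$P_j^2\,2^{-|R_j\cap X|}\le(9/8)^r.$$
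Call $R_j$ *large* if $P_j>P:=32(9/8)^rM/U$. The large sets contribute at most $W(9/8)^r/P\le U/8$ to $\sum_Ju_J$. They can therefore contribute $U/(2Q)$ or more to at most $Q/4$ transversals.

It follows that at least $Q/2$ transversals lie in sets that are not large. Each such set contains at most $P$ transversals, so there are at least $Q/(2P)$ of them that meet $X$. This holds with probability at least $1/2$, and $Q/(4P)$ is the claimed bound. ∎

### F. Proof of Theorem 2

In both parts the network consists of as many disjoint copies of a gadget as fit in $n$ nodes, together with isolated nodes. The size of a sketch is at least the sum, over copies, of the number of sets meeting that copy. A reverse cascade meets at most one copy, so for sketches made of cascades the same sum bounds the length.

**(a)** The gadget has layers $X_1,\dots,X_r$ of $s$ nodes each. Every node of $X_{i+1}$ has an edge of weight $1/s$ to every node of $X_i$. Under LT, every cascade has at most $r$ nodes.

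A cascade with a uniform source in $X_1$ is a uniform transversal, and no other cascade contains a transversal. Thus (3) holds with $U=s2^{-r}$, and $M=rs$.

Take $s=\lfloor(40r2^r\epsilon)^{-2/r}\rfloor\ge1$. Then $rs\le n$ and Lemma 6 applies. Each of the at least $n/(2rs)$ copies is met by $\Omega_r(s^r)$ sets in expectation. The total is $\Omega_r(ns^{r-1})=\Omega_r(n/\epsilon^{2-2/r})$.

**(b)** The gadget has leaf sets $X_1,\dots,X_r$ of $s$ nodes each, hubs $h_1,\dots,h_r$, and spine nodes $v_1,\dots,v_r$. Its edges go from every leaf in $X_i$ to $h_i$, from $h_i$ to $v_i$, and from $v_{i+1}$ to $v_i$. An edge into a node $v$ has weight $\lambda/d_{in}(v)$. The gadget has at most $3rs$ nodes, so $M\le3rs$.

A cascade contains a transversal only if its source is $v_1$ and all $2r-1$ non-leaf edges are live. These edges are all live with probability at least $(\lambda/2)^{2r}$. Given this event, each $X_i$ contributes to (3) an independent factor
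$$\frac\lambda{2s}\Big(1-\frac\lambda{2s}\Big)^{s-1}\ge\frac\lambda{4s}.$$
So (3) holds with $U\ge(\lambda/2)^{2r}(\lambda/4)^r\ge(\lambda/2)^{4r}$.

Put $a=\ln(2/\lambda)$ and $L=\ln(1/\epsilon)\ge128a$, so that $D=\sqrt{aL}$. Choose
$$r=\lceil\sqrt{L/a}\,\rceil\ge12,\qquad Z=e^{L-10D}\ge1,\qquad s=\lfloor Z^{2/(r+2)}\rfloor .$$
Since $ar\le2D$ and $L/r\le D$, we have
$$U\ge e^{-8D},\qquad120r\le2^r\le e^{2D},\qquad s\le e^{2D}.$$
Hence $3rs\le e^{4D}\le n$. Moreover,
$$40M\sqrt Q\,\epsilon\le120r\,s^{(r+2)/2}\epsilon\le e^{2D}Z\epsilon=e^{-8D}\le U,$$
so Lemma 6 applies. There are at least $n/(6rs)$ copies, and the expected size is at least
$$\frac n{6rs}\Big(\frac89\Big)^r\frac{Us^r}{384\,rs}\ge n\,s^{r+2}e^{-O(D)}.$$
Finally, $s^{r+2}\ge2^{-(r+2)}Z^2\ge\epsilon^{-2}e^{-O(D)}$. ∎

### G. Proof of Theorem 3

**(a)** Start with $\mu(A)$ copies of each set $A$, all of weight 1. Run the rounds of Algorithm 1 with $q=r$ and whole sets as heads, until no copy is active. Put $d=2rK^{1-1/r}$, and use a new freezing rule: freeze a copy of $A$ once $\min_{v\in A}f(\{v\})\le d\omega$.

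As in (4), the expected number of survivors is at most
$$d\sum_A\frac{\mu(A)}{\min_{v\in A}f(\{v\})}\le d\sum_A\sum_{v\in A}\frac{\mu(A)}{f(\{v\})}\le dn .$$

Fix $S$ with $x=f(S)>0$, and stop the process as in Appendix B. By (6), the rounds with $\omega\le x/K$ contribute at most $8x^2/K$ to the sum of the bounds on $\|\theta\|^2$.

In a later round, active sets contain only nodes with $f(\{v\})>d\omega$. Since $\sum_{v\in S}f(\{v\})\le rx$, at most $rx/(d\omega)$ such nodes lie in $S$. Apply (7) to these nodes, with $c_i=(-1)^{i+1}$ and $\rho_j=0$. This gives
$$\|\theta\|^2\le2\omega^22^r\Big(\frac{rx}{d\omega}\Big)^r=2x^rK^{1-r}\omega^{2-r}.$$
For $r\ge3$, these bounds sum over $\omega>x/K$ to at most $4x^2/K$. The total is $12x^2/K$, and the maximal inequality gives the stated tail bound.

**(b)** Put $s=\lfloor(2^{r+3}\epsilon)^{-2/r}\rfloor$ and $Q=s^r$. Form $\lfloor n/(rs)\rfloor$ disjoint blocks, each with $r$ groups of $s$ nodes. For every transversal $J$ of every block, draw an independent fair sign $z_J$ and set $\mu(J)=(1+z_J)/2$.

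Take the median of $O(r)$ independent copies of the data structure. Each query then fails with probability at most $2^{-r}/4000$.

Fix a block. By (8) and (9),
$$G(\sigma):=\sum_Jz_J\sigma_J=-2^{r+1}\Delta f(\sigma)-\sum_J\sigma_J,$$
where the sums run over its transversals. On this block $f\le Q$. For each $z$ and $\sigma$, the $2^r$ queries in $\Delta f(\sigma)$ therefore estimate $G(\sigma)$ within $2^{r+1}\epsilon Q\le\sqrt Q/4$, except with probability $1/4000$.

Let $\tilde G(\sigma)$ be this estimate, clipped to $[-10\sqrt Q,10\sqrt Q]$. Over the random signs $z$ we have $\mathbb EG^2=Q$ and $\mathbb EG^4\le3Q^2$. Hence
$$\mathbb E(\tilde G-G)^2\le\frac Q8+2\,\mathbb E\big[G^2\mathbf 1_{|G|>10\sqrt Q}\big]+\frac{202Q}{4000}\le\frac Q8+\frac{6Q}{100}+\frac{202Q}{4000}<\frac Q4 .$$

A decoder can compute $\tilde G$ at every $\sigma$ and guess $z_J$ as the sign of the coefficient of $\sigma_J$. Each wrong guess contributes at least 1 to the squared coefficient error. By Parseval's identity, at most a quarter of the guesses are wrong in expectation.

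By Fano's inequality, the $O(r)$ copies together hold at least $1-h_2(1/4)>0$ bits per sign, where $h_2$ is the binary entropy. There are $\lfloor n/(rs)\rfloor s^r=\Omega_r(n/\epsilon^{2-2/r})$ signs, which proves the bound. ∎
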